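\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{nummer}{\hspace*{-0.33em}}[section]
\newenvironment{Lemma}{\begin{nummer}\textbf{\upshape Lemma.}}{\end{nummer}}
\newenvironment{Prop}{\begin{nummer}\textbf{\upshape Proposition.}}{\end{nummer}}
\newenvironment{Theorem}{\begin{nummer}\textbf{\upshape Theorem.}}{\end{nummer}}
\newenvironment{Cor}{\begin{nummer}\textbf{\upshape Corollary.}}{\end{nummer}}
\newenvironment{Item}[1]{\begin{nummer}\upshape\textbf{#1.}}{\end{nummer}}
\newenvironment{Proof}{\par\noindent\textbf{Proof.}}{\hfill$\Box$\par\vspace{2ex}}

\def\MM{\mathcal M}
\def\NNN{\mathbb N}
\def\Km{K\!m}
\def\trho{\tilde\varrho}
\def\txi{\tilde\xi}
\def\hrho{\hat\varrho}
\def\hxi{\hat\xi}
\def\leqm{\stackrel{\times}{\leq}}
\def\geqm{\stackrel{\times}{\geq}}

\begin{document}

\title{\bf Sharp Gaps between Two-Part MDL,\\ Bayes Mixtures, and the Universal Prior}
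\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $\trho$ be the two-part MDL estimator and $\txi$ the Bayes mixture
for the class of all recursive measures, and let $M$ be the universal
semimeasure. Poland and Hutter (2004) asked which of the inequalities
$\trho\leq\txi\leq M$ is proper, that is, cannot be reversed up to a
constant factor. We prove that both are, and we determine by how much.
For either inequality, a computable function $f(n)$ bounds the difference
of the code lengths on strings of length $n$, up to a constant, if and
only if $\sum_n2^{-f(n)}$ converges. Hence the elementary upper bound of
about $\log n$ bits is optimal for both. Earlier results gave a lower
bound of about $\log\log n$, and only for the sum of the two gaps. Along a
single sequence the gaps behave differently. We construct a sequence on
which MDL loses $\log n$ bits against Bayes for a set of lengths $n$ of
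density one. In contrast, on every sequence the average gap between $\txi$
and $M$ over the first $N$ lengths is at most $(1+o(1))\log\log N$, and
this is sharp. We also show that $\trho$ is not equivalent to the one-part
MDL estimator $2^{-\Km}$, as had been claimed, and that $2^{-\Km}$ and
$\txi$ are incomparable.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Minimum Description Length, Bayes Mixture, Universal Semimeasure,
Monotone Complexity, Coding Theorem, Lower Bounds.
\end{quote}

\section{Introduction}

A weighted class of models can be used to encode data in two standard
ways. Two-part Minimum Description Length (MDL) names one model and
encodes the data with its help. A Bayes mixture uses the weighted sum of
all models. The mixture code is never longer, and for a class with many
similar models it can be much shorter. For a universal class, one may
expect this advantage to vanish, because the class itself contains
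mixtures of its members. If strings are treated as isolated objects, as in
algorithmic statistics \cite{VV04}, the expectation is correct: by the
coding theorem, both code lengths equal the prefix complexity up to a
constant.

We study the question for {\it sequences}, where a string is the beginning
of a data stream. Poland and Hutter \cite[Sec.~7]{PH04} consider the
two-part estimator $\trho$ and the mixture $\txi$ for all recursive
measures, and their counterparts $\varrho$ and $\xi$ for all enumerable
semimeasures. The last two agree with the Solomonoff--Levin prior $M$ up
to constant factors. This leaves the chain $\trho\leq\txi\leq M$, and
Problem~7.2 of \cite{PH04} asks which of its two inequalities is proper.
The first gap is the price of selecting one model. The second is the
price of admitting only models that always make a prediction.

On strings of length $n$, the two gaps together are at most
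$K(n)+O(1)\leq(1+o(1))\log n$ bits. The known lower bounds come from the
one-part estimator $m=2^{-\Km}$, which lies between $\trho$ and $M$.
G\'acs \cite{Gac83} proved that $M/m$ is unbounded. Day \cite{Day11}
proved that for every $c<1$ the difference $\log M-\log m$ exceeds
$c\log\log n$ on infinitely many binary strings. These theorems bound the
sum of the two gaps and do not say which one is large. We know of no
published solution of the problem. Later work on these model classes, such
as \cite{PH05,HM07,Mil20,LMTY26}, concentrates on prediction errors for
data generated by a recursive measure. On such data both gaps are almost
surely bounded.

We show that each gap by itself attains the upper bound. A computable
function $f(n)$ bounds it only if $\sum_n2^{-f(n)}<\infty$, so even
$\log n+\log\log n$ is exceeded infinitely often. G\'acs obtained a
criterion of this form for $M/m$ over an infinite alphabet, whereas our
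alphabet is binary. The main construction is a single sequence on which
the first gap exceeds $\log n$ for all $n$ outside a set of density zero.
The second gap cannot persist in this way. We prove an inequality, valid
on every sequence, which limits its average over the first $N$ lengths to
about $\log\log N$, and we show that this value is attained. All results
hold for every choice of the universal machines.

Sections \ref{secPN} and \ref{secTools} fix the notation and provide two
tools. Section \ref{secFirst} treats the first gap and Section
\ref{secSecond} the second, with a summary in Corollary \ref{corAll}.
Section \ref{secKm} locates $m$ relative to the other quantities and
corrects an identity stated in \cite{PH04}. Section \ref{secC} concludes.

\section{Prerequisites and Notation}\label{secPN}

Strings and sequences are binary, logarithms have base 2, and $0\in\NNN$.
We write $\epsilon$ for the empty string, $\ell(x)$ for the length of $x$,
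$x_{1:n}$ for its first $n$ symbols, and $x\preceq y$ if $x$ is a prefix
of $y$. In this case $y$ is an {\it extension} of $x$; equality is
allowed. Two strings are {\it incomparable} if neither extends the other.
The {\it children} of $x$ are $x0$ and $x1$. The dyadic interval of $x$ is
$I_x=[0.x,\,0.x+2^{-\ell(x)})$. The {\it density} of $E\subseteq\NNN$ is
the limit of $|E\cap[1,N]|/N$. The relation $f\leqm g$ means $f\leq cg$
for a constant $c$.

A {\it semimeasure} is a nonnegative function with $\nu(\epsilon)\leq1$
and $\nu(x)\geq\nu(x0)+\nu(x1)$. Its sum over pairwise incomparable
strings is at most 1. It is a {\it measure} if all these inequalities are
equalities. Let $\nu_1,\nu_2,\ldots$ be a standard enumeration of the
class $\MM$ of enumerable (lower semicomputable) semimeasures. The
measures in $\MM$ form the class $\tilde\MM$ of recursive measures. With
$K$ denoting prefix complexity, the canonical weight of $\nu$ is
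$w_\nu=2^{-K(\nu)}$, where $K(\nu)=\min\{K(i):\nu_i=\nu\}$. Put
\[
 \trho(x)=\max_{\nu\in\tilde\MM}w_\nu\nu(x),\qquad
 \txi(x)=\sum_{\nu\in\tilde\MM}w_\nu\nu(x),\qquad
 M(x)=\sum_i2^{-K(i)}\nu_i(x).
\]
Then $\trho\leq\txi\leq M$. Since $M\in\MM$, the maximum $\varrho$ and
the sum $\xi$ over $\MM$ equal $M$ up to constant factors.

For a universal monotone machine $U$, we write $U(q)=x*$ if the output on
input $q$ begins with $x$. The least length of such a $q$ is $\Km(x)$, and
$m(x)=2^{-\Km(x)}$. It is known that
\begin{equation}\label{eqKnown}
 \trho\leqm m\leqm M,
\end{equation}
see \cite[Prop.~7.1]{PH04} and \cite[Sec.~4.5]{LV97}. We use two further
groups of standard facts \cite{LV97,DH10,SUV17}.

\begin{Item}{Coding Theorem}
If $q\geq0$ is an enumerable function on strings or numbers with a finite
sum, then $q(y)\leqm2^{-K(y)}$. In particular,
$K(n)\leq\log n+2\log\log n+O(1)$ for $n\geq2$.
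\end{Item}

\begin{Item}{The Number $\Omega$}\label{parOmega}
Chaitin's number $\Omega=0.\Omega_1\Omega_2\ldots\in(0,1)$ is the limit of
a computable sequence $0=\Omega^0<\Omega^1<\cdots$ of dyadic rationals.
Its digit sequence is Martin-L\"of random for the uniform measure
$\lambda$. Therefore:
\begin{itemize}
\item[(a)] every lower semicomputable function from sequences to
$[0,\infty]$ with finite $\lambda$-integral is finite at $\Omega$;
\item[(b)] $\Omega$ lies in no effectively closed set of measure zero;
\item[(c)] the positions at which $r$ consecutive zeros start in $\Omega$
have density $2^{-r}$.
\end{itemize}
\end{Item}

\section{Gaps, Deposits, and Predictors}\label{secTools}

\begin{Item}{Definition}
The {\it first} and the {\it second gap} are the nonnegative functions
\[
 G_1(x)=\log\frac{\txi(x)}{\trho(x)}
 \qquad\mbox{and}\qquad
 G_2(x)=\log\frac{M(x)}{\txi(x)}.
\]
\end{Item}

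The following upper bound is standard.

\begin{Prop}\label{propUpper}
$G_1(x)+G_2(x)\leq K(\ell(x))+O(1)$.
\end{Prop}

\begin{Proof}
The function $2^{-K(\ell(x))}M(x)$ is enumerable and has sum at most 1, so
it is $\leqm2^{-K(x)}$. The point measure on $x10^\infty$ shows that
$2^{-K(x)}\leqm\trho(x)$.
\end{Proof}

Our lower bounds on $\txi$ use only such point measures. Thus they hold
already for the sum $\sum_{y\succeq x}2^{-K(y)}$, which goes back to Cover
\cite{Cov74}. We obtain them from algorithms that make {\it deposits}.
A deposit puts a nonnegative rational amount on a string. We always write
$B(x)$ for the total amount deposited on extensions of $x$.

\begin{Lemma}\label{lemDeposit}
Suppose that, on each input $k$, an algorithm makes deposits of total
amount at most 1. Then $\txi(x)\geqm2^{-K(k)}B(x)$, with a constant
independent of $k$ and $x$.
\end{Lemma}

\begin{Proof}
Let $q_k(y)$ be the amount deposited on $y$. The coding theorem, applied
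to $\sum_k2^{-K(k)}q_k$, gives $2^{-K(k)}q_k(y)\leqm2^{-K(y)}$. The point
measures on the sequences $y10^\infty$ are distinct and have weights
$\geqm2^{-K(y)}$. Now sum over $y\succeq x$.
\end{Proof}

For upper bounds, we need an effective list that covers the recursive
measures and lets us observe when a model has made a prediction.

\begin{Item}{Definition}
A {\it predictor} $P$ is a partial recursive function that maps a string
$x$ to a rational probability vector $(P(0|x),P(1|x))$. Put
$P(x)=\prod_{n=1}^{\ell(x)}P(x_n|x_{1:n-1})$ if all factors are defined,
and $P(x)=0$ otherwise. For a halting program $p$ of the universal prefix
machine, let $P_p$ be the predictor whose index is the output of $p$.
Define
\[
 \hrho(x)=\max_p2^{-\ell(p)}P_p(x)
 \qquad\mbox{and}\qquad
 \hxi(x)=\sum_p2^{-\ell(p)}P_p(x).
\]
We say that $P_p(x)$ is {\it known at stage $t$} if $\ell(p)\leq t$, and
$p$ and the computations of $P_p(\cdot|y)$ for all proper prefixes $y$ of
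$x$ each halt within $t$ steps.
\end{Item}

Every $P_p$ is a semimeasure, and so is $\hxi$. If $P_p(x)$ is known at
some stage, then so is $P_p(y)$ for each $y\preceq x$. The values
$P_p(x0)$ and $P_p(x1)$ become known at the same stage.

\begin{Lemma}\label{lemPred}
We have $\trho\leqm\hrho$ and
$\txi\leqm\sum_{p:\,P_p\ \mathrm{total}}2^{-\ell(p)}P_p$.
\end{Lemma}

\begin{Proof}
If $\nu_i$ is a measure, then $\nu_i(x)$ can also be approximated from
above, because the values on strings of one length sum to 1. So the
conditional probabilities of $\nu'=\frac12(\nu_i+\lambda)$ are computable
uniformly in $i$. On input $x$, search for a rational probability vector
with $P(a|x)>(1-2^{-\ell(x)-2})\nu'(a|x)$ for both $a$. For every $i$ this
search defines a predictor, whose index can be taken to be an injective
computable function of $i$. If $\nu_i$ is a measure, the predictor is
total, and $P\geq\nu'/2\geq\nu_i/4$. Hence each $\nu\in\tilde\MM$ has its
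own program $p$ with $\ell(p)\leq K(\nu)+O(1)$ such that $P_p$ is total
and $P_p\geq\nu/4$.
\end{Proof}

\section{MDL versus Bayes Mixture}\label{secFirst}

We encode each digit of $\Omega$ by two bits. The digit 0 becomes $00$,
and the digit 1 becomes either $01$ or $10$. The choice between these is
postponed until the approximation of $\Omega$ has ruled out the digit 0.
It is then made against the predictors that have already answered. The
mixture is not harmed by this delay, since it can collect small
contributions made at different times. These contributions come from the
uniform measure to the left of $\Omega$. Hutter and Muchnik \cite{HM07}
used a measure of this kind for a different purpose.

\begin{Item}{Construction}
Call a string $\sigma$ {\it reached} if $0.\sigma<\Omega$. Its {\it exit
time} $e(\sigma)$ is the least $t$ with
$\Omega^t\geq0.\sigma+2^{-\ell(\sigma)}$, or $\infty$ if there is none.
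Note that $\sigma1$ is reached if and only if $e(\sigma0)<\infty$, that
$\sigma\preceq\tau$ implies $e(\tau)\leq e(\sigma)$, and that
$e(\Omega_{1:j})=\infty$ for all $j$.

We define a partial recursive map $F$ on the reached strings. Put
$F(\epsilon)=\epsilon$ and $F(\sigma0)=F(\sigma)00$. To compute
$F(\sigma1)$, first find $e(\sigma0)$. Let $S_\sigma$ be the finite set of
programs $p$ for which $P_p(F(\sigma)00)$ is known at stage $e(\sigma0)$,
and put
\[
 W_\sigma(z)=\sum_{p\in S_\sigma}2^{-\ell(p)}P_p(z).
\]
Each of these predictors has answered on $F(\sigma)0$ and all its
prefixes. Hence we can compute $W_\sigma$ exactly on the two strings
$F(\sigma)01$ and $F(\sigma)1$. Let $u_\sigma$ be the one with the smaller
value, the first in case of a tie, and let $d_\sigma$ be the other. Define
$F(\sigma1)$ as the one of $F(\sigma)01$ and $F(\sigma)10$ that extends
$u_\sigma$. Finally, define the sequence $\omega$ by
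$\omega_{1:2j}=F(\Omega_{1:j})$.
\end{Item}

The map $F$ preserves both the prefix relation and incomparability. The
discarded string $d_\sigma$ extends $F(\sigma)$ and is incomparable with
$F(\sigma0)$ and $F(\sigma1)$. Thus the strings $d_\sigma$ are pairwise
incomparable. Summing over all $\sigma$ for which $\sigma1$ is reached, we
get
\begin{equation}\label{eqDead}
 \sum_\sigma W_\sigma(u_\sigma)\ \leq\ \sum_\sigma W_\sigma(d_\sigma)
 \ \leq\ \sum_\sigma\hxi(d_\sigma)\ \leq\ 1.
\end{equation}

\begin{Lemma}\label{lemLarge}
We have $m(\omega_{1:2j})\geqm2^{-j}$ and
$\txi(\omega_{1:2j})\geqm\Omega-0.\Omega_{1:j}$.
\end{Lemma}

\begin{Proof}
The first bound holds because a monotone machine computes $F$. For the
second, cut each interval $[\Omega^t,\Omega^{t+1})$ into finitely many
dyadic intervals $I_\tau$, and deposit $2^{-\ell(\tau)}$ on $F(\tau)$ for
each of them. These intervals partition $[0,\Omega)$. Let
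$\sigma=\Omega_{1:j}$. None of them contains $I_\sigma$, since
$\Omega\in I_\sigma$. So those which meet $I_\sigma$ satisfy
$\tau\succeq\sigma$, and they cover $[0.\sigma,\Omega)$. Therefore
$B(F(\sigma))\geq\Omega-0.\sigma$, and Lemma \ref{lemDeposit} applies.
\end{Proof}

The next lemma is the main step. It says that a single model rarely comes
close to the value $2^{-j}$.

\begin{Lemma}\label{lemKey}
Let $J\subseteq\NNN$ be decidable, and let $h:J\to\NNN$ be computable with
$j\mapsto j+h(j)$ injective. Then
\[
 \sum_{j\in E}2^{-h(j)}<\infty,\qquad\mbox{where}\quad
 E=\{j\in J:\hrho(\omega_{1:2j})\geq2^{-j-h(j)}\}.
\]
\end{Lemma}

\begin{Proof}
The thresholds $\theta_j=2^{-j-h(j)}$ are distinct powers of two. Hence,
for every $v\geq0$, those which are at most $v$ have sum at most $2v$.

Say that $p$ {\it serves} a reached string $\tau$ with $\ell(\tau)\in J$
if $P_p(F(\tau))$ is known at some finite stage $t\leq e(\tau)$ and
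$2^{-\ell(p)}P_p(F(\tau))\geq\theta_{\ell(\tau)}$. The set $V$ of strings
served by some program is recursively enumerable. We claim that
\begin{equation}\label{eqServed}
 \sum_{\tau\in V}\theta_{\ell(\tau)}\leq4.
\end{equation}

Fix $p$, and let $V_p$ be the set of strings it serves. Call $\sigma$ a
{\it fork} if $V_p$ contains an extension of $\sigma0$ and an extension of
$\sigma1$. In this case $\sigma1$ is reached. Moreover, for a string
$\tau\succeq\sigma0$ in $V_p$, the value $P_p(F(\tau))$ is known at stage
$e(\tau)\leq e(\sigma0)$, and $F(\tau)\succeq F(\sigma)00$. So
$p\in S_\sigma$ for every fork $\sigma$.

The {\it head} of $\tau\in V_p$ is its longest prefix of the form
$\sigma1$ with $\sigma$ a fork, or $\epsilon$ if there is none.
Incomparable strings of $V_p$ have different heads. Indeed, if
$\tau\succeq\sigma0$ and $\tau'\succeq\sigma1$, then $\sigma$ is a fork,
so the head of $\tau'$ extends $\sigma1$ and is not a prefix of $\tau$.
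The strings with a given head therefore have distinct lengths. If the head
is $\epsilon$, each of their thresholds is at most $2^{-\ell(p)}$. If it
is $\sigma1$, each is at most $2^{-\ell(p)}P_p(u_\sigma)$, because
$F(\tau)\succeq u_\sigma$. Consequently,
\[
 \sum_{\tau\in V_p}\theta_{\ell(\tau)}\ \leq\
 2\cdot2^{-\ell(p)}\Big(1+\sum_{\sigma:\,p\in S_\sigma}P_p(u_\sigma)\Big).
\]
The sum of the right-hand side over $p$ is at most
$2+2\sum_\sigma W_\sigma(u_\sigma)$. Together with (\ref{eqDead}), this
proves (\ref{eqServed}).

For a sequence $s$, put $T(s)=\sum_{j:\,s_{1:j}\in V}2^{-h(j)}$. This
function is lower semicomputable, and its integral is the sum in
(\ref{eqServed}). By \ref{parOmega}(a), $T(\Omega)$ is finite. Since
$e(\Omega_{1:j})=\infty$, we have $\Omega_{1:j}\in V$ exactly when
$j\in E$.
\end{Proof}

\begin{Theorem}\label{thFirst}
Let $H(x)=\log\big(\min\{\txi(x),m(x)\}/\hrho(x)\big)$.
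\begin{itemize}
\item[$(i)$] For every constant $C$, the set of $n$ with
$H(\omega_{1:n})\leq\log n+C$ has density zero.
\item[$(ii)$] If $f:\NNN\to\NNN$ is computable and
$\sum_n2^{-f(n)}=\infty$, then
$\sup_n\big(H(\omega_{1:n})-f(n)\big)=\infty$.
\end{itemize}
Both assertions also hold with $G_1$ or $\log(m/\trho)$ in place of $H$.
\end{Theorem}

\begin{Proof}
The last sentence follows from $(i)$, $(ii)$, and $\trho\leqm\hrho$.
Let $J,h,E$ be as in Lemma \ref{lemKey}. Suppose that $j\in J\setminus E$
and that one of the $r$ digits $\Omega_{j+2},\ldots,\Omega_{j+r+1}$ is 1.
For $n\in\{2j,2j+1\}$, we have
$\hrho(\omega_{1:n})\leq\hrho(\omega_{1:2j})<2^{-j-h(j)}$. Lemma
\ref{lemLarge}, applied at length $2j+2$, shows that $\txi(\omega_{1:n})$
and $m(\omega_{1:n})$ are $\geqm2^{-j-r-1}$. So
\begin{equation}\label{eqH}
 H(\omega_{1:n})\geq h(j)-r-c
\end{equation}
with a constant $c$ independent of $J$, $h$, $j$, and $r$.

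$(i)$ Fix $r$. Take $J=\{1,2,\ldots\}$ and $h(j)=\lceil\log j\rceil+a$,
where $a>C+r+c+2$ is a natural number. Then (\ref{eqH}) gives
$H(\omega_{1:n})>\log n+C$. Lemma \ref{lemKey} yields
$\sum_{j\in E}1/j<\infty$, so $E$ has density zero. By \ref{parOmega}(c),
the condition on the digits fails on a set of density $2^{-r}$. Hence the
set in $(i)$ has upper density at most $2^{-r}$, and $r$ was arbitrary.

$(ii)$ Put $g(j)=\min\{f(2j),f(2j+1)\}$. Group the numbers $j$ according
to the value $v=j+g(j)$, and let $J$ consist of the largest member of each
group. This set is decidable, since $j\leq v$. Within a group
$2^{-g(j)}=2^{j-v}$, so the largest member carries at least half of the
group's sum. Thus $\sum_{j\in J}2^{-g(j)}=\infty$.

A series of independent random variables with values in $[0,1]$ diverges
almost surely if the series of their means does. So for each $b\in\NNN$,
the effectively closed set $\{s:\sum_{j\in J}2^{-g(j)}s_{j+2}\leq b\}$ has
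measure zero. By \ref{parOmega}(b),
$\sum_{j\in J}2^{-g(j)}\Omega_{j+2}=\infty$. Now apply Lemma \ref{lemKey}
with $h=g+a$, for any $a\in\NNN$. There must be some $j\in J\setminus E$
with $\Omega_{j+2}=1$. For one of $n=2j$ and $n=2j+1$, inequality
(\ref{eqH}) then reads $H(\omega_{1:n})\geq f(n)+a-1-c$.
\end{Proof}

Since the theorem holds for $\hrho$, admitting partial predictors as
models does not close the gap. The theorem also has a consequence for
prediction. Let $\nu^x$ attain the maximum in $\trho(x)$. As in
\cite{PH04}, the {\it static} MDL predictor is $\nu^x(xa)/\nu^x(x)$, and
the {\it dynamic} one is $\trho(xa)/\trho(x)$, which may be normalized to
sum to 1. The Bayes predictor is $\txi(xa)/\txi(x)$.

\begin{Cor}
For a set of $n$ of density one, the cumulative logarithmic losses on
$\omega_{1:n}$ of static, dynamic, and normalized dynamic MDL each exceed
that of the Bayes predictor by at least $\log n$.
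\end{Cor}

\begin{Proof}
For dynamic MDL, the excess telescopes to
$G_1(\omega_{1:n})-G_1(\epsilon)$. Since $\trho(xa)\geq
w_{\nu^x}\nu^x(xa)$, each dynamic prediction is at least the static one.
So the dynamic predictions sum to at least 1, and normalizing cannot
increase them.
\end{Proof}

By the coding theorem, no other enumerable weights on the indices improve
$\trho$ by more than a constant factor. Arbitrary weights can do so, as the
following example shows. Thus Theorem \ref{thFirst} depends on the
effectiveness of the prior.

\begin{Item}{Example}
Split $\tilde\MM$ into nonempty finite sets $\mathcal C_0,\mathcal
C_1,\ldots$ of total weights $W_j\leq4^{-j}$. Each
$\mu_j=W_j^{-1}\sum_{\nu\in\mathcal C_j}w_\nu\nu$ is a recursive measure.
The weights $w'_j=2^{j-1}W_j$ have sum at most 1, and
$\txi=\sum_j2^{1-j}w'_j\mu_j\leq4\max_jw'_j\mu_j$.
\end{Item}

We now bound the first gap in terms of the code length, which may be much
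smaller than the length of the string. For $m$ and $M$, the corresponding
bound is in \cite{Gac83}, and Case 1 below follows the idea of that bound.
Case 2 is needed because our models must define an infinite continuation.

\begin{Theorem}\label{thCode}
With $k=\lceil-\log\txi(x)\rceil$, we have $G_1(x)\leq K(k)+O(1)$.
\end{Theorem}

\begin{Proof}
It suffices to find an infinite sequence extending $x$ that is computed
from $k$ and a number of size $O(2^k)$. Its point measure then has
complexity at most $k+K(k)+O(1)$.

Put $\tau=2^{-k-1}$ and $T=\{y:M(y)>\tau\}$. This is a tree which contains
$x$ and is enumerable given $k$. Call a node {\it branching} if both its
children lie in $T$. A binary tree with $b$ branching nodes has $b+1$
pairwise incomparable nodes. So $T$ has fewer than $1/\tau$ branching
nodes.

{\it Case 1: $x$ lies on an infinite path of $T$.} Enumerate $T$ with
parents before children, and give the root a color. The first child of a
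node to appear inherits its color, and the second receives a new color.
There are $O(2^k)$ colors, and the nodes of one color form a chain. The
infinite path has infinitely many nodes of some color. It is therefore
computed from $k$ and this color.

{\it Case 2: $T_x=\{y\in T:y\succeq x\}$ is finite.} By K\"onig's lemma,
this is the only other case. Put $s(y)=\min\{M(y0),M(y1),\tau\}$ for
$y\in T$, and $s(y)=0$ otherwise. This function is enumerable given $k$.
The branching nodes contribute at most 1 to its sum. Every other $y\in T$
has a child $y'\notin T$, and $s(y)\leq M(y')$. These children are
pairwise incomparable, so $\sum_ys(y)\leq2$.

We claim that $S=\sum_{y\succeq x}s(y)\geq\tau$. This is clear if $T_x$
has a branching node. Otherwise $T_x$ is a path from $x$ to some $z$. Then
$s(y)=M(y')$ for $y\in T_x\setminus\{z\}$, and
$M(z0)+M(z1)\leq s(z)+\tau$. Since $\txi$ is additive and at most $M$,
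\[
 2\tau\ \leq\ \txi(x)\ \leq
 \sum_{y\in T_x\setminus\{z\}}M(y')+M(z0)+M(z1)\ \leq\ S+\tau.
\]

Enumerate $s$ by rational increments of size at most $\tau/8$. Regard an
increment of $s(y)$ as a mass at the point $0.y$. We maintain a finite set
of marked points, whose complement in $[0,1)$ consists of {\it segments}.
Whenever the mass of a segment exceeds $\tau/2$, mark one of its mass
points that is a median. Each new segment then has mass at most
$5\tau/16$. Hence every segment receives more than $\tau/8$ of new mass
between its creation and its splitting, and at most $16/\tau$ marks are
ever made. The mass in $I_x$ eventually exceeds $\tau/2$, so $I_x$
contains a mark. The binary expansion of this mark that ends in zeros
extends $x$. It is computed from $k$ and the serial number of the mark.
\end{Proof}

\section{Measures versus Semimeasures}\label{secSecond}

Large values of the second gap are easier to obtain. The next lemma is a
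weighted form of the classical diagonal argument against computable
predictors \cite{Put63}. A program repeatedly waits for predictions and
contradicts them. It must eventually wait forever, and at that point the
total predictors have little weight.

\begin{Lemma}\label{lemWalk}
Let $e$ be an index of an algorithm that computes a string $z$, lengths
$\ell(z)=n_0<n_1<\cdots$, and positive rationals $\theta_i$ with
$\sum_i\theta_i=\infty$. Then there are a number $i$ and a string
$x\succeq z$ of length $n_{i+1}-1$ such that, for $n_i\leq n<n_{i+1}$,
\[
 m(x_{1:n})\geqm2^{-K(e)}\qquad\mbox{and}\qquad\txi(x_{1:n})\leqm\theta_i.
\]
The constants do not depend on $e$.
\end{Lemma}

\begin{Proof}
A monotone machine reads a shortest program for $e$ and sets $z_0=z$. In
round $i$, it extends its output to the string $x=z_i0\cdots0$ of length
$n_{i+1}-1$. Then it waits for a stage at which the set $S$ of programs
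$p$ with $P_p(x0)$ known satisfies
$\sum_{p\in S}2^{-\ell(p)}P_p(z_i)>\theta_i$. It chooses as $z_{i+1}$ a
child of $x$ that minimizes $\sum_{p\in S}2^{-\ell(p)}P_p$, and starts the
next round. For each completed round,
\[
 \hxi(z_i)-\hxi(z_{i+1})\ \geq\
 \sum_{p\in S}2^{-\ell(p)}\big(P_p(z_i)-P_p(z_{i+1})\big)\ \geq\ \theta_i/2.
\]
As $0\leq\hxi\leq1$, some round $i$ is never completed. Its string $x$ has
been printed, which gives the bound on $m$. Every $p$ with $P_p$ total
eventually enters $S$ in this round. So Lemma \ref{lemPred} gives
$\txi(x_{1:n})\leq\txi(z_i)\leqm\theta_i$.
\end{Proof}

\begin{Theorem}\label{thSecond}
Let $L(x)=\log(m(x)/\txi(x))$, so that $G_2\geq L-O(1)$. There is a
sequence $\omega'$ with the following properties.
\begin{itemize}
\item[$(i)$] If $f:\NNN\to\NNN$ is computable and
$\sum_n2^{-f(n)}=\infty$, then
$\sup_n\big(L(\omega'_{1:n})-f(n)\big)=\infty$.
\item[$(ii)$] $\displaystyle\limsup_{N\to\infty}
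\frac1{N\log\log N}\sum_{n=1}^NG_2(\omega'_{1:n})\geq1$.
\end{itemize}
Moreover, for each $k$ there is a string $x$ with $\Km(x)\leq K(k)+O(1)$
and $\txi(x)\leqm2^{-k}$.
\end{Theorem}

\begin{Proof}
Given $z$, $f$, and $a\geq1$, apply Lemma \ref{lemWalk} with
$n_i=\ell(z)+i$ and $\theta_i=2^{-f(n_i)-a}$. This yields $x\succeq z$
with $L(x)\geq f(\ell(x))+a-2\log a-c$, where $c$ depends only on $z$ and
$f$. So every string has extensions on which $L(x)-f(\ell(x))$ is
arbitrarily large.

Next, given $z$ and any sufficiently large $b$, pad $z$ to length $b!$.
Apply the lemma with $n_i=(b+i)!$ and $\theta_i=2^{-a}/(b+i)$. If $a$ is
large enough in terms of $z$ and $b$, we obtain some $k\geq b$ and an
extension $x$ of length $N=(k+1)!-1$ such that $G_2(x_{1:n})\geq\log k$
for $k!\leq n\leq N$. Since $G_2\geq0$, its average over $1\leq n\leq N$
is at least $\frac k{k+1}\log k$. This is $(1-o(1))\log\log N$ as
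$b\to\infty$.

Properties $(i)$ and $(ii)$ thus follow from countably many requirements,
each of which can be met by extending any given string. Meeting them in
turn defines $\omega'$. For the last assertion, take $z=\epsilon$,
$n_i=i$, and $\theta_i=2^{-k}$.
\end{Proof}

The average in $(ii)$ is exponentially smaller than the peaks in $(i)$.
We show that this is unavoidable. Proposition \ref{propUpper} pays for
each length separately. But one deposit raises $\txi$ on all prefixes of a
string, so many large gaps on one path can be reduced at the same time.
The accounting below is of the kind used for online covering problems
\cite{BN09}.

\begin{Theorem}\label{thSparse}
There is a constant $C$ such that, for every sequence $s$ and all natural
numbers $g_n\leq G_2(s_{1:n})$,
\[
 \sum_n2^{\,g_n-K(n,g_n)}\ \leq\ C.
\]
\end{Theorem}

\begin{Proof}
Let $M^t(x)$ and $\pi^t(n,g)$ be computable nonnegative rationals that
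increase with $t$ to $M(x)$ and $2^{-K(n,g)}$. We make deposits in stages.
The {\it demands} of stage $t$ are the pairs $(x,g)$ with $\ell(x)\leq t$
and $g\in\{0,\ldots,t\}$. A demand has the {\it price}
$2^g\pi^t(\ell(x),g)$. It is {\it open} as long as the current value of
$B(x)$ is less than $2^{-g}M^t(x)$.

In stage $t$, we repeat the following step as long as possible. Find a
string $y$ of length $t$ such that the open demands $(x,g)$ with
$x\preceq y$ have total price greater than 1. Deposit on $y$ the smallest
amount that closes one of these demands. Every step reduces the number of
open demands, so the stage ends.

Let $b(x,g)$ be the total amount, over all stages, deposited on extensions
of $x$ at moments when $(x,g)$ is an open demand. Immediately after each
such deposit, $B(x)\leq2^{-g}M(x)$. Hence $b(x,g)\leq2^{-g}M(x)$. Each
deposit is counted for demands of total price greater than 1. So the sum
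of all deposits is at most
\[
 \sum_{x,g}2^{\,g-K(\ell(x),g)}\,b(x,g)\ \leq\
 \sum_{n,g}2^{-K(n,g)}\sum_{\ell(x)=n}M(x)\ \leq\ 1.
\]
By Lemma \ref{lemDeposit}, the final values satisfy $B\leq2^a\txi$ for
some constant $a\in\NNN$.

If $g_n>a$, put $g'_n=g_n-a-1$. Then
$B(s_{1:n})\leq2^{a-g_n}M(s_{1:n})<2^{-g'_n}M(s_{1:n})$. So the demand
$(s_{1:n},g'_n)$ is open at the end of all sufficiently late stages. At
the end of a stage, the open demands along $s$ have total price at most 1.
Passing to the limit for any finite set of $n$, we obtain
\[
 \sum_{n:\,g_n>a}2^{\,g'_n-K(n,g'_n)}\leq1.
\]
Since $K(n,g'_n)\leq K(n,g_n)+O(1)$, this bounds the terms of the theorem
with $g_n>a$. The other terms have sum at most $2^a$.
\end{Proof}

\begin{Cor}\label{corMean}
Let $s$ be any sequence, $N\geq1$, and $k=\lceil\log N\rceil$. For each
$d\in\NNN$, the inequality $G_2(s_{1:n})\geq K(k)+d$ holds for at most
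$O(N2^{-d+K(d)})$ of the lengths $1\leq n\leq N$. Consequently,
\[
 \frac1N\sum_{n=1}^NG_2(s_{1:n})\ \leq\ K(\lceil\log N\rceil)+O(1).
\]
The constants do not depend on $s$, $N$, or $d$.
\end{Cor}

\begin{Proof}
Take $g_n=K(k)+d$ for the lengths in question and $g_n=0$ for all others.
A shortest program for $k$ determines both $k$ and $K(k)$, and $k$ more
bits determine $n$. So $K(n,g_n)\leq K(k)+k+K(d)+O(1)$ for these lengths.
Each of them contributes $\geqm2^{d-K(d)}/N$ to the sum in Theorem
\ref{thSparse}, which proves the first claim. The second follows by
summing over $d$, since $\sum_d2^{-d+K(d)}<\infty$.
\end{Proof}

We can now compare the two gaps in all three respects.

\begin{Cor}\label{corAll}
Both inequalities in $\trho\leq\txi\leq M$ are proper. More precisely:
\begin{itemize}
\item[$(i)$] Let $i\in\{1,2\}$ and let $f:\NNN\to\NNN$ be computable. Then
$G_i(x)\leq f(\ell(x))+O(1)$ holds for all $x$ if and only if
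$\sum_n2^{-f(n)}<\infty$.
\item[$(ii)$] With the maxima taken over all sequences $s$,
\[
 \max_s\,\limsup_{N\to\infty}\frac{\sum_{n=1}^NG_1(s_{1:n})}{N\log N}
 \ =\
 \max_s\,\limsup_{N\to\infty}\frac{\sum_{n=1}^NG_2(s_{1:n})}{N\log\log N}
 \ =\ 1.
\]
\item[$(iii)$] As the code length $k=\lceil-\log\txi(x)\rceil$ tends to
infinity, $\limsup G_1(x)/\log k=1$. In contrast, no computable function
of the code length $\lceil-\log M(x)\rceil$ bounds $G_2(x)$.
\end{itemize}
\end{Cor}

\begin{Proof}
$(i)$ If the sum converges, then $K(n)\leq f(n)+O(1)$, and Proposition
\ref{propUpper} applies. Otherwise use Theorems \ref{thFirst}$(ii)$ and
\ref{thSecond}$(i)$.

$(ii)$ The upper bounds follow from Proposition \ref{propUpper} and
Corollary \ref{corMean}. They are attained by $\omega$ and $\omega'$,
respectively.

$(iii)$ Theorem \ref{thCode} gives the upper bound on $G_1$. On
$\omega_{1:n}$ we have $k\leq n+O(1)$, and $k\to\infty$ because $k$ is
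nondecreasing and $G_1$ is unbounded there. So Theorem \ref{thFirst}$(i)$
gives the lower bound. Finally, let $\varphi$ be computable and, without
loss of generality, nondecreasing. Apply the last assertion of Theorem
\ref{thSecond} to the number $\varphi(a)+2a$. For large $a$, the resulting
string has $\lceil-\log M(x)\rceil\leq a$ and $G_2(x)>\varphi(a)$.
\end{Proof}

\section{Monotone Complexity}\label{secKm}

Equation (14) of \cite{PH04} states that $m$ and $\trho$ agree up to
constant factors. The argument for $m\leqm\trho$ treats a shortest
monotone program as a deterministic measure. However, such a program may
print a finite string and then run forever, like the one in Lemma
\ref{lemWalk}. Theorem \ref{thFirst} shows that the inequality fails by a
factor $n$ on most prefixes of $\omega$. The randomness criterion derived
from it \cite[Prop.~7.3]{PH04} remains true: one can use
$\trho(x)\geqm2^{-K(x)}$ and the characterization of randomness by prefix
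complexity instead.

Theorem \ref{thSecond} also rules out $m\leqm\txi$. It remains to decide
whether $\txi\leqm m$. For this we use the strategy of G\'acs and Day
\cite{Gac83,Day11}, following its presentation in \cite[Ch.~5]{SUV17}. The
strategy is theirs. Our only addition is that it can be carried out with
deposits. This does not follow from the statements of their theorems, so
we give the argument.

In this section all intervals are dyadic. A finite family of intervals is
identified with its union, and $|\cdot|$ is Lebesgue measure. When
$B(u)\geq\eta$, an algorithm may {\it request} $\eta$ at $u$. This means
that it searches for a program $q$ with $U(q)=u*$ and $|I_q|\geq\eta$, and
then records the pair $(q,u)$. If the search never ends, the request {\it
fails}, and $m(u)<B(u)$. A string $v$ {\it touches} an interval if that
interval meets $I_q$ for some pair $(q,u)$ recorded so far with
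$u\succeq v$. By monotonicity of $U$, if $(q,u)$ is recorded, then no
string incomparable with $u$ ever touches a subinterval of $I_q$.

\begin{Lemma}\label{lemGD}
Given $\kappa\in\{1,\frac32,2,\ldots\}$ and powers of two
$\eta\leq\alpha\leq1$, one can compute a power of two
$\delta(\kappa,\alpha,\eta)\leq\eta$ and a procedure with the following
behavior. Its input is a string $v$ and a finite family $A$ of intervals
of length at most $\delta$, each touched by a string incomparable with
$v$. It deposits a total amount $\beta\leq\alpha$, all on extensions of
$v$. Either one of its requests fails, or it returns a finite family $Z$
of intervals of length at most $\eta$, each touched by $v$, such that
\[
 |Z\setminus A|\geq\max\{\alpha,\kappa\beta\}.
\]
\end{Lemma}

\begin{Proof}
Choose $n=\alpha/\eta$ pairwise incomparable extensions $v_1,\ldots,v_n$
of $v$. Call an interval of length $\eta$ {\it reserved} for $v_i$ if it
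is disjoint from $A$, is touched by $v_i$, and is touched by no other
$v_j$. A successful request of $\eta$ at $v_i$ provides an interval that
stays reserved forever, namely any subinterval of $I_q$ of length $\eta$.
Indeed, an interval of $A$ that met it would be contained in $I_q$ and
touched by a string incomparable with $v_i$, which is impossible.

For $\kappa=1$, take $\delta=\eta$. Deposit and request $\eta$ at each
$v_i$, and return one reserved interval for each.

Assume that the lemma holds for $\kappa$. We first describe a {\it series}
of calls with parameters $\kappa$ and $\alpha'$. Put $R=1/\alpha'+1$,
$\eta_R=\alpha'$, and $\eta_{r-1}=\delta(\kappa,\alpha',\eta_r)$ for
$r=R,\ldots,1$. The calls are made at pairwise incomparable extensions of
$v$. Call $r$ has the parameters $(\kappa,\alpha',\eta_r)$ and the input
family $A_r=A\cup Z_1\cup\cdots\cup Z_{r-1}$. It deposits $\beta_r$ and
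returns $Z_r$. The inputs are admissible if the intervals of $A$ have
length at most $\eta_0$. The sets $Z_r\setminus A_r$ are disjoint and have
measure at least $\alpha'$. So call $R$, if it is made, cannot return.

For $\kappa+\frac12$, choose a power of two $\alpha'\leq\eta/(4\kappa)$
and let $\delta$ be the value $\eta_0$ of this series. As long as some
$v_i$ has no reserved interval, do the following. If the procedure has
deposited at most $\eta-\alpha'$ on extensions of $v_i$, make the next
call $r$ of the series at $v_i0^r1$. Otherwise, raise this amount to
$\eta$ by a deposit on $v_i$, and request $\eta$ at $v_i$. The second
alternative occurs at most once for each $i$. So the loop ends unless a
request fails, and in any case $\beta\leq n\eta=\alpha$. At the end,
choose a reserved interval $Q_i$ for each $v_i$. Return the family $Z$
consisting of all $Q_i$ and all intervals of the $Z_r$.

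Suppose that $Z_r$ meets $Q_i$. Then an interval of $Z_r$ lies in $Q_i$.
So at the end of call $r$, the interval $Q_i$ was touched by the string
$v_j$ for which this call was made. Hence $j=i$, and $Q_i$ was reserved
for $v_i$ from then on. Thus $r$ was the last call for $v_i$. Let $\sum'$
denote the sum over the calls that were not last for their $v_i$. The last
calls and the direct deposits on the $v_i$ contribute at most
$2n\alpha'\leq\alpha/(2\kappa)$ to $\beta$. The $Q_i$ are disjoint from
each other and from $A$, so
\[
 |Z\setminus A|\ \geq\ \alpha+{\sum_r}'|Z_r\setminus A_r|
 \ \geq\ \alpha+\kappa{\sum_r}'\beta_r
 \ \geq\ \frac\alpha2+\kappa\beta\ \geq\ \Big(\kappa+\frac12\Big)\beta.
\]
The first inequality also gives $|Z\setminus A|\geq\alpha$.
\end{Proof}

\begin{Theorem}
Among $\trho$, $\txi$, $m$, and $M$, the only inequalities that hold up to
constant factors are those implied by
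\[
 \trho\leqm\txi\leqm M\qquad\mbox{and}\qquad\trho\leqm m\leqm M.
\]
\end{Theorem}

\begin{Proof}
Any further inequality would make $m$ and $\txi$ comparable. Theorem
\ref{thSecond} excludes $m\leqm\txi$. For the converse, let $\kappa=2^k$.
Run a series with parameters $\kappa$ and $\alpha'=1/\kappa$ at the
strings $0^r1$, starting from $A=\emptyset$. Its last call cannot return,
so a request fails at some string $u$. The completed calls deposit at most
$1/\kappa$ in total, since $\kappa\sum_r\beta_r\leq\sum_r|Z_r\setminus
A_r|\leq1$. The unfinished call deposits at most $1/\kappa$. Applying
Lemma \ref{lemDeposit} to the deposits multiplied by $\kappa/2$, we get
\[
 \txi(u)\ \geqm\ 2^{k-K(k)}B(u)\ >\ 2^{k-K(k)}m(u).
\]
So $\txi/m$ is unbounded.
\end{Proof}

\section{Conclusions}\label{secC}

Both inequalities in the problem of Poland and Hutter are proper, and
neither gap has a better computable bound in terms of the length than the
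elementary one. Selecting a single recursive measure can cost $\log n$
bits at almost all lengths of one sequence. It never costs much more than
the logarithm of the mixture's code length. Excluding semimeasures can
cost more than any computable function of the code length. Yet on every
sequence, its average cost over the first $N$ lengths is at most about
$\log\log N$.

These results are compatible with the convergence theorems of
\cite{PH04}. If a sequence is Martin-L\"of random for a recursive measure
$\mu$, then $M\leqm\mu\leqm\trho$ on its prefixes, and both gaps are
bounded. Our lower bounds show how much of this equivalence is lost when
no true distribution is assumed.

We have not determined $\max_{\ell(x)=n}G_i(x)$ up to a constant for each
individual $n$. For $\txi/m$, we have shown only that it is unbounded.

\begin{thebibliography}{LMTY26}\small

\bibitem[BN09]{BN09}
N.~Buchbinder and J.~Naor. The design of competitive online algorithms via
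a primal-dual approach. {\em Foundations and Trends in Theoretical
Computer Science}, 3(2--3):93--263, 2009.

\bibitem[Cov74]{Cov74}
T.~M. Cover. Universal gambling schemes and the complexity measures of
Kolmogorov and Chaitin. Technical Report 12, Statistics Department,
Stanford University, 1974.

\bibitem[Day11]{Day11}
A.~R. Day. Increasing the gap between descriptional complexity and
algorithmic probability. {\em Transactions of the American Mathematical
Society}, 363(10):5577--5604, 2011.

\bibitem[DH10]{DH10}
R.~G. Downey and D.~R. Hirschfeldt. {\em Algorithmic Randomness and
Complexity}. Springer, 2010.

\bibitem[G\'ac83]{Gac83}
P.~G\'acs. On the relation between descriptional complexity and
algorithmic probability. {\em Theoretical Computer Science}, 22:71--93,
1983.

\bibitem[HM07]{HM07}
M.~Hutter and An.~Muchnik. On semimeasures predicting Martin-L\"of random
sequences. {\em Theoretical Computer Science}, 382(3):247--261, 2007.

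\bibitem[LMTY26]{LMTY26}
Q.~Li, X.~Mao, S.-H. Teng, and G.~Yang. Prediction under imperfect
compression: A theory of approximate MDL. arXiv:2606.04834, 2026.

\bibitem[LV97]{LV97}
M.~Li and P.~M.~B. Vit\'anyi. {\em An Introduction to Kolmogorov
Complexity and Its Applications}. Springer, 2nd edition, 1997.

\bibitem[Mil20]{Mil20}
A.~Milovanov. Predictions and algorithmic statistics for infinite
sequences. arXiv:2005.03467, 2020.

\bibitem[PH04]{PH04}
J.~Poland and M.~Hutter. Convergence of discrete MDL for sequential
prediction. In {\em Proc.\ COLT}, 2004. Numbering as in arXiv:cs/0404057.

\bibitem[PH05]{PH05}
J.~Poland and M.~Hutter. Asymptotics of discrete MDL for online
prediction. {\em IEEE Transactions on Information Theory},
51(11):3780--3795, 2005.

\bibitem[Put63]{Put63}
H.~Putnam. ``Degree of confirmation'' and inductive logic. In P.~A.
Schilpp, editor, {\em The Philosophy of Rudolf Carnap}, pages 761--783.
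Open Court, 1963.

\bibitem[SUV17]{SUV17}
A.~Shen, V.~A. Uspensky, and N.~Vereshchagin. {\em Kolmogorov Complexity
and Algorithmic Randomness}. American Mathematical Society, 2017.

\bibitem[VV04]{VV04}
N.~Vereshchagin and P.~M.~B. Vit\'anyi. Kolmogorov's structure functions
and model selection. {\em IEEE Transactions on Information Theory},
50(12):3265--3290, 2004.

\end{thebibliography}

\end{document}
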